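\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\Var}{\operatorname{Var}}

\title{On Uniform Convergence under Transportation Cost Inequalities:\\
VC Dimension Fails and Littlestone Dimension Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every sample size, we construct a finite-state, nonstationary Markov chain that satisfies the inequalities of Marton--McDiarmid, Efron--Stein and Talagrand with constants arbitrarily close to those for independent variables, yet whose empirical measure is at distance almost $1$ from its mean on a class of VC dimension at most two. We then prove that a transportation cost inequality alone does give uniform convergence over classes of bounded Littlestone dimension on a finite set, at a rate independent of the size of that set. This bound holds for every probability-vector-valued function that is Lipschitz in total variation.
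\end{abstract}

\section{Introduction}

An estimator of a probability distribution is usually expected to be accurate on many events at once. Suppose that $\hat\pi$ is the empirical measure of a sample of size $n$ from a set with $K$ elements, and that $\A$ is a class of events. The relevant error is then $\|\hat\pi-E[\hat\pi]\|_{\A}$, where $\|y\|_{\A}=\max_{A\in\A}|y(A)|$. For independent samples, the theorem of Vapnik and Chervonenkis \cite{vc71} shows that this error tends to zero at a rate that depends only on the VC dimension of $\A$.

For dependent samples, the available information is often a \emph{transportation cost inequality}. Marton \cite{m96} proved one for contracting Markov chains, and Bobkov and G\"otze \cite{bg99} showed that such an inequality amounts to sub-Gaussian concentration of all real-valued Lipschitz functions. It is now known for much larger families of chains \cite{p15,dg15,hlmv19}. Katselis, Xie, Beck and Srikant \cite{kxbs21} studied what this hypothesis implies for \emph{vector-valued} Lipschitz functions, with $\hat\pi$ as their example, and observed that the answer depends on the norm. Their bounds grow with the dimension $K$. Uniform convergence over VC classes, which is free of $K$, has been obtained from other hypotheses: $\beta$-mixing \cite{y94}, Dobrushin-type conditions \cite{dddj19} and, without a rate, stationarity and ergodicity \cite{an10}.

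This raises the question of whether concentration of measure by itself implies the theorem of Vapnik and Chervonenkis. We show that it does not. The counterexample is a nonstationary Markov chain, on a finite state space depending on $n$, together with a class of VC dimension at most two. No counterexample exists in VC dimension one. We then show that a bound free of $K$ does follow from a transportation cost inequality if the \emph{Littlestone dimension} $\ell$ of $\A$ is bounded. Under an inequality of the same order as for independent variables, the worst-case sample size for constant accuracy is at least of order $\ell$ and at most of order $\ell^3\log(e\ell)$. The lower bound holds already in VC dimension two.

The Littlestone dimension is known to govern uniform laws for martingales \cite{rst15,abd21}. There, each observation is centered at its conditional law given the past. Here the centering is the unconditional mean, and nothing is assumed about conditional laws.

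\section{Preliminaries and Main Results}

Throughout, $C$ denotes a universal constant that may change between occurrences. Let $\nu$ be a probability measure with a finite first moment on a Polish space $(\mathbb X,d_{\mathbb X})$. We say that $\nu$ satisfies $T_1(\sigma^2)$ if $W_1(\mu,\nu)\le\sqrt{2\sigma^2D(\mu\|\nu)}$ for all $\mu$, where $W_1$ is the $L^1$ Wasserstein distance and $D$ is the relative entropy. By the theorem of Bobkov and G\"otze \cite{bg99}, this holds if and only if
\begin{equation}\label{eq:bg}
\log E_\nu\big[e^{\phi-E_\nu[\phi]}\big]\le\tfrac12\sigma^2\|\phi\|_{\rm Lip}^2
\quad\text{for every Lipschitz }\phi:\mathbb X\to\mathbb R.
\end{equation}
Suppose that $\sigma\|\phi\|_{\rm Lip}\le s$. Then each tail of $\phi-E_\nu[\phi]$ at distance $\epsilon$ has probability at most $e^{-\epsilon^2/2s^2}$. Moreover, the maximum of $m$ such centered functions has expectation at most $s\sqrt{2\log m}$.

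Let $\mathbb E$ be a finite set, and let $\A$ be a class of subsets of $\mathbb E$. Its VC dimension $\VC(\A)$ is the largest size of a set $S$ such that every subset of $S$ has the form $A\cap S$ with $A\in\A$. Its Littlestone dimension \cite{l88} is defined recursively. We set $\Ldim(\emptyset)=-1$, and $\Ldim(\A)\ge0$ for nonempty $\A$. For $j\ge0$, we have $\Ldim(\A)\ge j+1$ if and only if, for some $z\in\mathbb E$, both $\{A\in\A:z\in A\}$ and $\{A\in\A:z\notin A\}$ have Littlestone dimension at least $j$. This dimension is monotone under inclusion, and $\VC(\A)\le\Ldim(\A)\le\log_2|\A|$ for nonempty $\A$.

For $x=x_{0:n-1}\in\mathbb E^n$, let $\hat\pi(x)=\frac1n\sum_t\delta_{x_t}$. For $c\in[0,\infty)^n$, let $d_c(x,\tilde x)=\sum_tc_t\mathbf 1\{x_t\ne\tilde x_t\}$. Unless stated otherwise, $\mathbb E^n$ carries the Hamming metric, for which every $c_t$ equals $1$. The convex distance to a nonempty set $U\subseteq\mathbb E^n$ is $d_T(x,U)=\sup_{\|c\|_2\le1}\min_{\tilde x\in U}d_c(x,\tilde x)$.

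With $\eta=0$, the first three statements below are the inequalities of McDiarmid, Efron--Stein and Talagrand for independent variables \cite{blm13,t95}.

\begin{theorem}\label{thm:vc}
Let $n\ge1$ and $\eta\in(0,1)$. There exist a finite set $\mathbb E$, a time-homogeneous Markov chain $X=X_{0:n-1}$ on $\mathbb E$ with a suitable initial measure, and a class $\A$ with $\VC(\A)\le2$ and $\Ldim(\A)\le n$, such that the following statements hold.
\begin{enumerate}
\item For every $c$ and every $F:\mathbb E^n\to\mathbb R$ that is $1$-Lipschitz for $d_c$,
\[
\log E\big[e^{F(X)-E[F(X)]}\big]\le(1+\eta)\|c\|_2^2/8.
\]
In particular, the law of $X$ satisfies $T_1((1+\eta)n/4)$.
\item For every $F:\mathbb E^n\to\mathbb R$,
\[
\Var(F(X))\le(1+\eta)\sum_tE\big[\Var(F(X)\mid X_u,\ u\ne t)\big].
\]
\item For every nonempty $U\subseteq\mathbb E^n$, we have $P(X\in U)\,E\big[e^{d_T(X,U)^2/4}\big]\le1+\eta$.
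\item With probability one, $\|\hat\pi(X)-E[\hat\pi(X)]\|_{\A}\ge1-\eta$.
\end{enumerate}
\end{theorem}

The second theorem applies to arbitrary metric spaces and arbitrary Lipschitz estimators of a distribution. Let $\mathcal P(\mathbb E)$ be the set of probability vectors on $\mathbb E$, equipped with the total variation distance $\max_{A\subseteq\mathbb E}|\mu(A)-\tilde\mu(A)|$.

\begin{theorem}\label{thm:ld}
Let $X\sim\nu$, where $\nu$ satisfies $T_1(\sigma^2)$. Let $\mathbb E$ be finite, and let $f:\mathbb X\to\mathcal P(\mathbb E)$ be Lipschitz with $\sigma\|f\|_{\rm Lip}\le s$ for some $s\in(0,1]$. Then, for every integer $\ell\ge1$ and every nonempty class $\A$ with $\Ldim(\A)\le\ell$,
\begin{equation}\label{eq:mean}
E\big[\|f(X)-E_\nu[f]\|_{\A}\big]\le Cs\sqrt{\ell^3\log(e/s)}.
\end{equation}
Consequently, for every $\epsilon>0$,
\begin{equation}\label{eq:tail}
P\Big(\|f(X)-E_\nu[f]\|_{\A}\ge Cs\sqrt{\ell^3\log(e/s)}+\epsilon\Big)\le e^{-\epsilon^2/2s^2}.
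\end{equation}
\end{theorem}

Both theorems are proved in Section \ref{sec:proofs}. That section also contains a lower bound to be compared with (\ref{eq:mean}), and the case of VC dimension one.

\section{Proofs of Theorems \ref{thm:vc} and \ref{thm:ld} and Additional Results}\label{sec:proofs}

\noindent\textbf{Proof of Theorem \ref{thm:vc}}: We first isolate a property that implies the three concentration inequalities, and then construct a chain with this property. For $F:\mathbb E^n\to\mathbb R$, write
\[
\Delta_tF=E[F(X)\mid X_{0:t}]-E[F(X)\mid X_{0:t-1}],
\]
where the second conditioning is empty if $t=0$. Call $X$ \emph{$\rho$-decorrelated} if, for every $t$ and every function $G$ that does not depend on the coordinate $x_t$,
\begin{equation}\label{eq:dec}
E\big[(\Delta_tG)^2\mid X_{0:t-1}\big]\le\rho\,\Var(G(X)\mid X_{0:t-1}).
\end{equation}
Equivalently, given the past, the maximal correlation between the present and the future is at most $\sqrt\rho$.

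\begin{lemma}\label{lem:conc}
For every $n$ and $\eta$ there is $\rho>0$ such that every $\rho$-decorrelated sequence of length $n$ on a finite set satisfies statements 1--3 of Theorem \ref{thm:vc}. For statement 1, one can take $\rho=e^{-Cn/\eta}$.
\end{lemma}

\begin{proof}
\emph{Statement 1.} As in \cite{dg15}, we first remove the large weights. Let $I=\{t:c_t>8\}$, and let $\tilde F$ be the minimum of $F$ over the coordinates in $I$. Then $0\le F-\tilde F\le\sum_{t\in I}c_t\le\sum_{t\in I}c_t^2/8$, and $\tilde F$ is $1$-Lipschitz for the weights $c_t\mathbf 1\{t\notin I\}$. We may therefore assume that every $c_t$ is at most $8$.

Let $F_t$ be the minimum of $F$ over $x_t$, and condition on $X_{0:t-1}$. Write $\Delta_tF=Y+Z$, where $Y=\Delta_t(F-F_t)$ and $Z=\Delta_tF_t$. Both terms are centered. Since $0\le F-F_t\le c_t$, the variable $Y$ lies in an interval of length $c_t$. The oscillation of $F_t$ is at most $\sum_uc_u$, so $|Z|\le8n$, and (\ref{eq:dec}) bounds the conditional second moment of $Z$ by $\rho n\|c\|_2^2$.

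Apply H\"older's inequality with the conjugate exponents $1+\eta/2$ and $\theta=1+2/\eta$. Hoeffding's lemma for $Y$, and the bound $e^v\le1+v+v^2e^{|v|}/2$ for $v=\theta Z$, give
\[
\log E\big[e^{\Delta_tF}\mid X_{0:t-1}\big]\le\Big(1+\frac\eta2\Big)\frac{c_t^2}8+\frac\theta2e^{8n\theta}\rho n\|c\|_2^2.
\]
Successive conditioning proves statement 1 whenever $\rho\le\eta/(8\theta n^2e^{8n\theta})$.

\emph{Statement 2.} Let $G_t=E[F\mid X_u,\ u\ne t]$. Since $\Delta_t$ is an orthogonal projection in $L^2$, (\ref{eq:dec}) gives $\|\Delta_tF\|_{L^2}\le\|F-G_t\|_{L^2}+\sqrt{\rho\Var(F)}$. Since $\Var(F)=\sum_t\|\Delta_tF\|_{L^2}^2$, we obtain
\[
(1-\sqrt{n\rho})\sqrt{\Var(F)}\le\Big(\sum_t\|F-G_t\|_{L^2}^2\Big)^{1/2}.
\]
This proves statement 2 for small $\rho$.

\emph{Statement 3.} We follow the induction of Talagrand \cite[Section 4.1]{t95}. Let $\kappa_n(\rho)$ be the supremum of the left-hand side of statement 3 over all $U$ and all $\rho$-decorrelated sequences of length $n$. Then $\kappa_0=1$, and $1\le\kappa_n\le e^{n/4}$ because $d_T^2\le n$. For the same reason, we need only consider sets with $P(X\in U)\ge e^{-n/4}$.

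Let $U_z=\{x:(z,x)\in U\}$ and $\bar U=\bigcup_zU_z$. Define
\[
a(z)=P(X_{1:n-1}\in U_z\mid X_0=z),\qquad b(z)=P(X_{1:n-1}\in\bar U\mid X_0=z).
\]
Two deterministic facts are proved in \cite{t95}. For $\lambda,v\in[0,1]$,
\[
d_T((z,x),U)^2\le(1-\lambda)^2+\lambda d_T(x,U_z)^2+(1-\lambda)d_T(x,\bar U)^2,
\qquad
\inf_{0\le\lambda\le1}e^{(1-\lambda)^2/4}v^{-\lambda}\le2-v,
\]
where one takes $\lambda=0$ if $U_z$ is empty or $v=0$. Given $X_0=z$, the remaining sequence is again $\rho$-decorrelated. Hence, if $b(z)>0$, H\"older's inequality yields
\[
E\big[e^{d_T(X,U)^2/4}\mid X_0=z\big]\le\frac{\kappa_{n-1}}{b(z)}\Big(2-\frac{a(z)}{b(z)}\Big).
\]
Put $\beta=E[b(X_0)]\ge e^{-n/4}$. By (\ref{eq:dec}), $\Var(b(X_0))\le\rho$. Thus $|b(X_0)-\beta|\le\rho^{1/4}$ outside an event of probability at most $\sqrt\rho$, on which we use $d_T^2\le n$. With $v=P(X\in U)/\beta$, it follows that
\[
P(X\in U)\,E\big[e^{d_T(X,U)^2/4}\big]\le\kappa_{n-1}v(2-v)+o(1)\le\kappa_{n-1}+o(1).
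\]
The error term depends only on $n$ and $\rho$, and it vanishes as $\rho\to0$. By induction, $\kappa_n(\rho)\to1$.
\end{proof}

The states of our chain will be sets, and its trajectories will be increasing sequences of sets. We say that sets $T_1,T_2,T_3$ and points $\omega_1,\omega_2,\omega_3$ form a \emph{triangle} if $\omega_i\in T_j$ holds exactly when $i\ne j$. The inductive step below is a linear quotient of Danzer's power complex construction \cite{d84}. The quotient is taken along a moment curve, as in the graphs of Wenger \cite{w91}. It is large enough to create no triangles and small enough to give (\ref{eq:dec}).

\begin{lemma}\label{lem:flags}
For every $n\ge1$ and $\rho\in(0,1)$ there exist a finite set $\Omega$ and a Markov chain $X_0\subset X_1\subset\dots\subset X_{n-1}$ of subsets of $\Omega$ with the following properties. Call a set a \emph{face} if some $X_t$ equals it with positive probability.
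\begin{enumerate}
\item[(a)] $X_0$ is a uniformly distributed singleton. The sizes $b_t=|X_t|$ are deterministic and strictly increasing, and $3b_{n-1}\le\rho|\Omega|$.
\item[(b)] The intersection of two faces is empty or is a face.
\item[(c)] No three faces and three points form a triangle.
\item[(d)] $X$ is $\rho$-decorrelated.
\end{enumerate}
\end{lemma}

\begin{proof}
For $n=1$, take a uniform singleton in a set of size $\lceil3/\rho\rceil$.

Suppose that $(\Omega,X)$ has been constructed for length $n$. Put $N=|\Omega|$, $b=b_{n-1}$ and $r=3b$. Choose a prime $q\in[N,2N]$ and identify $\Omega$ with a subset of the field $\mathbb F_q$. For $\omega\in\Omega$ and $S\subseteq\Omega$, define
\[
v_\omega=(1,\omega,\dots,\omega^{r-1})\in\mathbb F_q^r,\qquad V(S)=\operatorname{span}\{v_\omega:\omega\in S\},
\]
with $V(\emptyset)=\{0\}$. By the Vandermonde determinant, any $r$ of the vectors $v_\omega$ are linearly independent. In particular, this applies to the vectors indexed by the union of any three faces.

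Let $\Omega'=\mathbb F_q^r$, and let $a$ be uniform on $\Omega'$ and independent of $X$. Set
\[
X'_0=\{a\},\qquad X'_{t+1}=a+V(X_t),\quad 0\le t\le n-1.
\]
The new faces are exactly the translates of the spaces $V(S)$, where $S$ is empty or an old face. Such a translate determines $S$, because $v_\omega\in V(S)$ only if $\omega\in S$. Hence $X'_t$ determines $X_{t-1}$ for $t\ge1$. Since $X'_{t+1}=X'_t+V(X_t)$, the sequence $X'$ is a Markov chain.

\emph{Properties (a) and (b).} The new sizes are $1,q^{b_0},\dots,q^b$, and $3q^b/|\Omega'|=3q^{-2b}\le3/N\le\rho$. Linear independence gives $V(S)\cap V(\tilde S)=V(S\cap\tilde S)$ for old faces $S$ and $\tilde S$, which proves (b).

\emph{Property (c).} Suppose that new faces $T_j=a_j+V(S_j)$ and points $y_1,y_2,y_3$ form a triangle. Then
\[
y_1-y_2\in V(S_3),\qquad y_2-y_3\in V(S_1),\qquad y_1-y_3\in V(S_2).
\]
Expand these differences in the independent vectors $v_\omega$ with $\omega\in S_1\cup S_2\cup S_3$. Since $y_2\in T_1$ and $y_1\notin T_1$, we have $y_1-y_2\notin V(S_1)$. Therefore $y_1-y_2$ has a nonzero coefficient at some $\omega_1\in S_3\setminus S_1$. The coefficient of $y_2-y_3$ at $\omega_1$ is zero, so that of $y_1-y_3$ is nonzero, and hence $\omega_1\in S_2$. By symmetry, for each $i$ there is a point $\omega_i$ that belongs to $S_j$ exactly when $j\ne i$. This is a triangle of old faces, which is impossible.

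\emph{Property (d).} Given $a$, the sequence $X'_{1:n}$ is an injective coordinatewise relabeling of $X$. Thus (\ref{eq:dec}) is inherited for $t\ge1$.

For $t=0$, write a function $G$ of $X'_{1:n}$ as $H(a,X)$, and let $X_0=\{\omega\}$. Adding a multiple of $v_\omega$ to $a$ changes none of $X'_1,\dots,X'_n$. Consequently, in the Fourier expansion
\[
H(a,X)=\sum_{\xi\in\mathbb F_q^r}\widehat H(\xi,X)\,e^{2\pi i\langle\xi,a\rangle/q},
\]
the coefficient $\widehat H(\xi,X)$ vanishes unless $\langle\xi,v_\omega\rangle=0$. For $\xi\ne0$, this requires the uniform point $\omega$ to be a root of a nonzero polynomial of degree less than $r$. That event has probability at most $r/N\le\rho$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\Var(E[G\mid a])=\sum_{\xi\ne0}\big|E[\widehat H(\xi,X)]\big|^2
\le\rho\sum_{\xi\ne0}E\big[|\widehat H(\xi,X)|^2\big]
=\rho\,E[\Var(G\mid X)]\le\rho\Var(G).\qedhere
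\]
\end{proof}

Choose $\rho\le\eta$ as in Lemma \ref{lem:conc}, and take the chain of Lemma \ref{lem:flags}. Let $\mathbb E$ be its set of faces. The size of a face determines the time at which it can occur, so the chain is time-homogeneous. Statements 1--3 follow from (d). Define
\[
\A=\{A_T:T\in\mathbb E\},\qquad A_T=\{S\in\mathbb E:S\subseteq T\}.
\]
For every fixed face $T$, we have $E[\hat\pi(A_T)]\le P(X_0\subseteq T)\le\rho\le\eta$. On the other hand, $\hat\pi(A_T)=1$ for $T=X_{n-1}$. This proves statement 4.

If $\A$ shattered three faces $S_1,S_2,S_3$, there would be faces $T_j$ such that $S_i\subseteq T_j$ exactly when $i\ne j$. Any points $\omega_i\in S_i\setminus T_i$ would then complete a triangle. Hence $\VC(\A)\le2$.

Finally, suppose that $\Ldim(\A)\ge\ell\ge1$. The recursive definition gives states $S_1,\dots,S_\ell$ and faces $T_1,\dots,T_{\ell+1}$ such that $S_i\subseteq T_j$ for $i<j$, while $S_i\not\subseteq T_i$. By (b), the sets $\bigcap_{j>i}T_j$ for $1\le i\le\ell$ form a strictly increasing sequence of $\ell$ faces. Faces have only $n$ possible sizes, so $\ell\le n$. \hfill$\square$

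\medskip
The failure persists if the observations are required to be identically distributed. Reorder $X$ by an independent uniform permutation. This leaves $\hat\pi$ unchanged and makes the sample exchangeable. For a $1$-Lipschitz function of the reordered sample, the conditional mean given the permutation changes by at most $2$ under a transposition. If the permutation is revealed one entry at a time, each martingale increment of this mean therefore lies in an interval of length $2$. Hoeffding's lemma and statement 1 show that the exchangeable sample satisfies $T_1(3n/2)$.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:ld}}: We begin with a union bound whose cost depends only on how many functions are large at the same point.

\begin{lemma}\label{lem:union}
Let $\nu$ satisfy $T_1(\sigma^2)$. Let $\psi$ and $\phi_1,\dots,\phi_k$ be real-valued functions whose Lipschitz constants, multiplied by $\sigma$, are at most $s$. Suppose that, for every $x$, at most $M\ge1$ indices $i$ satisfy $\phi_i(x)>\psi(x)$. If all these functions have mean at most $m$, then
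\[
E_\nu\Big[\max_i\phi_i\Big]\le m+5s+s\sqrt{2\log(9M)}.
\]
\end{lemma}

\begin{proof}
Let $u=m+3s$. Each of the functions exceeds $u$ with probability at most $e^{-9/2}<1/8$. The weights $w_i=\nu(\phi_i>u,\ \psi\le u)$ therefore satisfy $w_i\le1/8$, and the hypothesis gives $\sum_iw_i\le M$.

Divide the indices into groups, closing each group as soon as its weight reaches $1/8$. There are at most $8M+1\le9M$ groups, each of weight at most $1/4$. If $H$ is the maximum of the functions in one group, then $\nu(H>u)\le1/4+1/8<1/2$. Since $\sigma\|H\|_{\rm Lip}\le s$, the lower tail bound gives $E_\nu[H]\le u+s\sqrt{2\log2}\le m+5s$. It remains to take the maximum over the groups and use (\ref{eq:bg}).
\end{proof}

The members of $\A$ need not satisfy the hypothesis of this lemma, since very many of them may have a large deviation at the same point. We replace them by a short list of representatives. The use of such lists, and of levels at which the Littlestone dimension stabilizes, comes from private learning \cite{blm20,ggkm21,lyu25}. The counting argument below follows the certificate method of query learning \cite{h95,cf20}.

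Fix an integer $p\ge\ell+1$, and put $p_j=p+\ell+1-j$ for $0\le j\le\ell+1$. For $\V\subseteq\A$ and $B,S\subseteq\mathbb E$, let
\[
\V[B,S]=\{A\in\V:A\cap S=B\cap S\}.
\]
Call $B$ \emph{$j$-generic for $\V$} if $\Ldim(\V[B,S])\ge j$ for every $S$ with $|S|\le p_j$. The set $B$ need not belong to $\A$. Enlarging $\V$ preserves this property. Every member of $\V$ is $0$-generic for $\V$, and no set is $(\ell+1)$-generic.

\begin{lemma}\label{lem:list}
Let $0\le j\le\ell$. If no set is $(j+1)$-generic for $\V$, then at most $M=(p+\ell+1)^\ell$ sets are $j$-generic for $\V$.
\end{lemma}

\begin{proof}
For each $H\subseteq\mathbb E$, fix a set $S_H$ with $|S_H|\le p_{j+1}$ and $\Ldim(\V[H,S_H])\le j$. At most one $j$-generic set agrees with $H$ on $S_H$. Indeed, suppose that two such sets differ at $z$. Since $|S_H\cup\{z\}|\le p_j$, both subclasses into which $z$ splits $\V[H,S_H]$ have Littlestone dimension at least $j$, contrary to the choice of $S_H$.

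Let $\W\subseteq\A$ be nonempty. At each point $z$, one of the two subclasses of $\W$ has smaller Littlestone dimension than $\W$. We can thus fix a set $H(\W)$ such that, for every $z$, the members of $\W$ that disagree with $H(\W)$ at $z$ form a class of smaller dimension. This is the predictor of \cite{l88}.

We now encode a $j$-generic set $B$, starting from $\W_0=\V$. Given $\W_i$, let $H=H(\W_i)$. If $B$ agrees with $H$ on $S_H$, stop. Otherwise, record a point $z_{i+1}\in S_H$ at which they disagree, and let $\W_{i+1}$ consist of the members of $\W_i$ that disagree with $H$ at $z_{i+1}$.

By construction, $\W_i=\V[B,\{z_1,\dots,z_i\}]$. This class is nonempty for $i\le\ell+1$, since $B$ is $j$-generic and $\ell+1\le p_j$. Its dimension drops at each step, so at most $\ell$ points are recorded. The recorded points determine all the classes $\W_i$, hence the final $H$, and hence $B$. The number of possible records is at most $\sum_{i=0}^\ell p_{j+1}^{\,i}\le(p_{j+1}+1)^\ell\le M$.
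\end{proof}

We may assume that $\ell\le1/s$, since otherwise (\ref{eq:mean}) is trivial. Put $\pi=E_\nu[f]$ and $y_x=f(x)-\pi$. Taking complements preserves the Littlestone dimension and reverses the sign of $y_x$, so it suffices to bound the mean of $\max_{A\in\A}y_X(A)$.

We use the $\varepsilon$-net theorem \cite{hw87}: for a probability measure on a finite set, a class of VC dimension at most $\ell$ and $\varepsilon\in(0,1)$, some set of size at most $C(\ell/\varepsilon)\log(2/\varepsilon)$ meets every member of measure at least $\varepsilon$. Choose $p=\lceil C\ell/s^2\rceil$, with $C$ large enough that $p\ge\ell+1$ and that $p$ exceeds this size for $\varepsilon=s/2$. Then $\log(9M)\le C\ell\log(e/s)$.

For $u\in\mathbb R$, let $\V_u(x)=\{A\in\A:y_x(A)\ge u\}$. Let $\mathcal B_j$ be the family of sets that are $j$-generic for $\A$. For $B\in\mathcal B_j$, define
\[
\phi_{j,B}(x)=\max\{u:B\text{ is $j$-generic for }\V_u(x)\},
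\qquad
\Phi_j=\max_{B\in\mathcal B_j}\phi_{j,B},
\]
with $\Phi_j=-1$ if $\mathcal B_j$ is empty. The first maximum is attained in $[-1,1]$, because $\A$ is finite, $\V_{-1}(x)=\A$, and $\V_u(x)=\emptyset$ for $u>1$. If $\delta=\|f\|_{\rm Lip}d_{\mathbb X}(x,\tilde x)$, then $\V_u(x)\subseteq\V_{u-\delta}(\tilde x)$. Hence all these functions are $\|f\|_{\rm Lip}$-Lipschitz. Moreover,
\begin{equation}\label{eq:ends}
\Phi_0(x)\ge\max_{A\in\A}y_x(A),\qquad\Phi_{\ell+1}=-1.
\end{equation}
We check two further properties for $0\le j\le\ell$.

First, $E_\nu[\phi_{j,B}]\le s$. Fix $x$, and let $u=\phi_{j,B}(x)$. The class $\{A\triangle B:A\in\A\}$ has VC dimension at most $\ell$. Take an $(s/2)$-net $S$ for this class and the measure $(f(x)+\pi)/2$, with $|S|\le p$. Since $B$ is $j$-generic for $\V_u(x)$, some $A\in\V_u(x)$ agrees with $B$ on $S$. Therefore
\[
|y_x(A)-y_x(B)|\le(f(x)+\pi)(A\triangle B)\le s.
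\]
It follows that $\phi_{j,B}(x)\le y_x(B)+s$, and $y_X(B)$ has mean zero.

Second, for every $x$, at most $M$ sets $B$ satisfy $\phi_{j,B}(x)>\Phi_{j+1}(x)$. If there are any, let $u$ be the smallest of their values $\phi_{j,B}(x)$. All of them are $j$-generic for $\V_u(x)$. No set is $(j+1)$-generic for $\V_u(x)$, because $u>\Phi_{j+1}(x)$. Lemma \ref{lem:list} gives the claim.

Let $m_j=\max\{E_\nu[\Phi_j],s\}$. Lemma \ref{lem:union}, applied with $\psi=\Phi_{j+1}$, yields
\[
m_j\le m_{j+1}+5s+s\sqrt{2\log(9M)},\qquad0\le j\le\ell.
\]
This also holds trivially if $\mathcal B_j$ is empty. Summing over $j$ and using (\ref{eq:ends}) proves (\ref{eq:mean}). Finally, $x\mapsto\|y_x\|_{\A}$ is $\|f\|_{\rm Lip}$-Lipschitz, so (\ref{eq:tail}) follows from (\ref{eq:bg}). \hfill$\square$

\medskip
A polynomial dependence on $\ell$ in (\ref{eq:mean}) is necessary even when the VC dimension is fixed. Below, $\log^*$ denotes the iterated logarithm.

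\begin{prop}\label{prop:lower}
For every $\ell\ge1$ there are a finite set $\mathbb E$ with $\log^*|\mathbb E|\le C\ell$ and a class $\A$ with $\VC(\A)\le2$ and $\Ldim(\A)\le\ell$, such that the following holds. For every $n\ge\ell$, some law on $\mathbb E^n$ satisfies $T_1(n/3)$ and has
\[
\|\hat\pi-E[\hat\pi]\|_{\A}\ge\tfrac13\sqrt{\ell/n}\quad\text{with probability one.}
\]
\end{prop}

\begin{proof}
Use the chain and the class from the proof of Theorem \ref{thm:vc}, with length $\ell$ and $\eta=1/3$. Only statements 1 and 4 are needed, so we may take $\rho=e^{-C\ell}$. Each step of Lemma \ref{lem:flags} replaces $N\ge3$ by at most $(2N)^N\le2^{2^N}$, and there are at most $2^{|\Omega|}$ faces. Add one extra state that belongs to no member of $\A$. The resulting set satisfies $\log^*|\mathbb E|\le C\ell$.

Repeat each of the $\ell$ observations $m=\lfloor\sqrt{n/\ell}\rfloor$ times, and fill the remaining positions with the extra state. By statement 1, the new law satisfies $T_1(\ell m^2/3)$, and hence $T_1(n/3)$. By statement 4, the deviation is at least $2\ell m/(3n)\ge\frac13\sqrt{\ell/n}$.
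\end{proof}

The next result shows that the value two in Theorem \ref{thm:vc} cannot be lowered.

\begin{prop}\label{prop:one}
Let $\nu$, $f$ and $s$ be as in Theorem \ref{thm:ld}. If $\A$ is nonempty and $\VC(\A)\le1$, then $E[\|f(X)-E_\nu[f]\|_{\A}]\le Cs\sqrt{\log(e/s)}$.
\end{prop}

\begin{proof}
We use the tree structure of such classes \cite{bd15}. Fix $A_0\in\A$, and let $\mathcal D=\{A\triangle A_0:A\in\A\}$. This class contains $\emptyset$ and shatters no pair, so any two of the families $\mathcal D_z=\{D\in\mathcal D:z\in D\}$ are nested or disjoint. Order the points with $\mathcal D_z\ne\emptyset$ by reverse inclusion of these families, breaking ties by a fixed linear order. This gives a rooted forest in which every nonempty $D\in\mathcal D$ is the path from a root to a vertex.

Traverse the forest in preorder twice, reversing the order of the roots and of all siblings the second time. A vertex precedes another in both traversals exactly when it is an ancestor. Thus every $D\in\mathcal D$ is the intersection of one initial segment from each traversal.

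Let $\pi=E_\nu[f]$. In each traversal, group the initial segments $I$ according to $\lfloor\pi(I)/s\rfloor$, and keep the smallest and largest segment of each group. Taking intersections and then undoing the symmetric difference with $A_0$, we obtain at most $(1+1/s)^2$ pairs $A^-\subseteq A^+$ with $\pi(A^+\setminus A^-)\le2s$. Every $A\in\A$ lies between the two sets of some pair. With $y_x=f(x)-\pi$, we then have
\[
y_x(A^-)-2s\le y_x(A)\le y_x(A^+)+2s.
\]
The maximal inequality following (\ref{eq:bg}) completes the proof.
\end{proof}

\section{Example}

We return to the estimation problem of \cite{kxbs21}. Let $X_{0:n-1}$ be a sample from a set with $K\ge2$ elements, and let $\pi=E[\hat\pi]$. For a stationary Markov chain, $\pi$ is the invariant measure. Assume only that the law of the sample satisfies $T_1(\tau n)$. For instance, Marton's theorem \cite{m96} gives $\tau=1/(4(1-r)^2)$ for a chain with Dobrushin coefficient $r<1$. The map $\hat\pi$ is $(1/n)$-Lipschitz in total variation, so we may take $s=\sqrt{\tau/n}$.

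Let $\A$ have VC dimension $d\ge1$ and Littlestone dimension $\ell$, and let $\epsilon,\delta\in(0,1/4)$. We compare three sufficient conditions for $P(\|\hat\pi-\pi\|_{\A}\ge\epsilon)\le\delta$.

\medskip
\noindent\textbf{Approach 1: The Euclidean inequality}. Theorem 1 of \cite{kxbs21} gives $P(\|\hat\pi-\pi\|_2\ge u)\le2^{K/2}e^{-nu^2/8\tau}$. Since $\|y\|_{\A}\le\sqrt K\|y\|_2$, it suffices that
\begin{equation}\label{eq:a1}
n\ge\frac{C\tau K}{\epsilon^2}\Big(K+\log\frac1\delta\Big).
\end{equation}

\noindent\textbf{Approach 2: Counting the events}. Sauer's lemma gives $|\A|\le(K+1)^d$. Applying (\ref{eq:bg}) to each event, we find that it suffices that
\begin{equation}\label{eq:a2}
n\ge\frac{C\tau}{\epsilon^2}\Big(d\log K+\log\frac1\delta\Big).
\end{equation}

\noindent\textbf{Approach 3: Application of Theorem \ref{thm:ld}}. By (\ref{eq:tail}), it suffices that
\begin{equation}\label{eq:a3}
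n\ge\frac{C\tau}{\epsilon^2}\Big(\ell^3\log\frac\ell\epsilon+\log\frac1\delta\Big).
\end{equation}

\noindent\textbf{Sample Complexity Comparisons}

\smallskip
Only (\ref{eq:a3}) is free of $K$. For example, let $\A$ consist of the zero sets of the functions in an $m$-dimensional vector space over any field. If $\Ldim(\A)\ge\ell$, there are points $z_1,\dots,z_\ell$ and functions $g_1,\dots,g_\ell$ in the space such that $g_i$ vanishes at $z_1,\dots,z_{i-1}$ but not at $z_i$. These functions are linearly independent, so $\ell\le m$. For the lines of the plane $\mathbb F_q^2$, the sample size (\ref{eq:a3}) is therefore independent of $q$, whereas (\ref{eq:a1}) and (\ref{eq:a2}) diverge with $q$.

For independent samples, the factor $\log K$ in (\ref{eq:a2}) can be removed. Under a transportation cost inequality, Proposition \ref{prop:one} replaces it by $\log(1/\epsilon)$ when $d=1$. When $d\ge2$, Theorem \ref{thm:vc} shows that no function of $d$, $\tau$, $\epsilon$ and $\delta$ is a sufficient sample size. With $\tau=1/3$, Proposition \ref{prop:lower} shows that order $\ell/\epsilon^2$ observations can be necessary in VC dimension two, and likewise order $(\log^*K)/\epsilon^2$.

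These results do not determine the exact rates. The optimal power of $\ell$ in (\ref{eq:a3}) lies between $1$ and $3$. For fixed $d\ge2$, the optimal dependence on $K$ lies between $\log^*K$ and $\log K$. Also, the necessity of the Littlestone dimension is a worst-case statement over classes. Thresholds on a line have arbitrarily large Littlestone dimension, but they are covered by Proposition \ref{prop:one}.

\end{document}
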